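# Tensor Robust CUR With One Spare Slice per Direction: Gaussian Tensors Under Adversarial Outliers

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Tensor robust CUR rebuilds a corrupted $n_1\times n_2\times n$ tensor of tubal rank $r$ from a few horizontal and lateral slices. We ask how few slices are enough. For tensors with Gaussian factors and long tubes, the answer is exactly $r+1$ in each direction. We give a polynomial-time algorithm that, with high probability, corrects $n/(\kappa r\log N)^C$ adversarial errors per slice of the stored subtensors and is stable under dense noise. The algorithm must know $r$ and the scale of each Fourier slice within a factor $\kappa$. Here $N$ is essentially the tensor size and $C$ is a large absolute constant. Without limits on computation, the correctable number of errors per slice is asymptotically $n/2$ when $n_1,n_2\gg r$. In contrast, any decoder with polylogarithmic noise amplification is limited to $O(n(\log\log n)^2/\log n)$ errors. With $r$ slices, one error can defeat recovery.

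**INDEX TERMS** Tensor robust CUR, tensor robust PCA, tubal rank, adversarial outliers, error correction.

## I. INTRODUCTION

A hyperspectral cube is large, redundant, and often damaged by stripes and dead pixels. Tensor robust PCA (TRPCA) [2] models it as a low-tubal-rank tensor plus a sparse tensor. To save memory, the tensor robust CUR method of Salut and Anderson [1] stores only the horizontal slices in a set $I$ and the lateral slices in a set $J$. It denoises these two subtensors and combines them by a CUR formula. We call the stored data the *cross*. The width of the cross determines the compression ratio, so it is natural to ask how thin it can be.

The matrix case is discouraging. If we keep $r+1$ rows of a rank-$r$ matrix, each stored column obeys one linear relation, which cannot correct even one error. Tensors behave differently. If we keep $r+1$ horizontal slices, each stored lateral slice obeys one relation at each of $n$ frequencies. When these relations vary with the frequency, they form an error-correcting code. The difficulty is that the code is unknown. It must be learned from a corrupted tensor whose tubal rank is only one below full.

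In this paper, we resolve this difficulty for tensors with Gaussian factors. Our contributions are the following.

1) We recover the tensor from a cross of width $r+1$ in polynomial time, given the rank and approximate spectral scales. For fixed rank and conditioning, the number of adversarial errors per slice is linear in $n$ up to logarithms. No initial guess is required (Theorem 1).
2) We determine how many errors such a cross can correct in principle, asymptotically when $n_1,n_2\gg r$. We also show that width $r$ corrects none (Theorem 2).
3) We show that a logarithmic loss is necessary for every decoder with polylogarithmic noise amplification, whatever its running time (Theorem 3).

## II. RELATED WORK

Kilmer and Martin [3] developed the T-product, and Chen et al. [4] studied its CUR decomposition. Cai et al. [5] proved recovery for matrix robust CUR from order $\max(\mu r,1/\alpha)\log n_1$ rows, where $\mu$ is the incoherence and $\alpha$ is the outlier fraction. Salut and Anderson [1] studied the incoherence of subtensors in order to apply the theorem of Lu et al. [2]. That theorem allows a constant fraction of randomly placed errors, but its rank condition requires at least order $r\log^2 n$ slices.

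Guarantees for deterministic outlier patterns in fully observed tensors appear in [6], [7], [8]. They rest on incoherence conditions, and Section V-A explains why incoherence is insufficient at width $r+1$. Recently, Cai et al. [9] proposed and tested a solver for partially observed crosses whose outliers occupy a small fraction of the tubes. Our errors may touch every tube and may fill entire frontal slices. Decoding results over the reals [10] and for double-circulant codes [11] assume that the code is known.

Several of our tools are borrowed. Nonlinear hard thresholding comes from [12], and thresholding at an enlarged sparsity level from [13]. Lemma 6 adapts the chaining argument of Rudelson and Vershynin [14]. Lemma 3 uses rank-one averaging in the manner of Aizenman and Molchanov [15]; see [16] for unitary perturbations. Theorem 2 combines a Donoho–Stark trace bound [17] with dimension counting as in matrix rigidity [18]. Theorem 3 uses Dolph's window [19] and is similar in spirit to lower bounds for Fourier sampling [20]. The main new ingredient is a damped Newton step for the determinant, whose average direction we control through the zeros of a polynomial.

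## III. PRELIMINARIES

Tensors are real and are written in script letters. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{op}$ for the spectral norm, and $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^HY)$. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $m=r+1\ge2$, $n_1,n_2\ge m$, and $n\ge3$.

### A. T-PRODUCT

Let $\bar X_f$, $f\in\mathbb Z_n$, be the frontal slices of the unnormalized DFT of $\mathcal X$ along its tubes. The slices at $f$ and $-f$ are conjugate, and $\langle\mathcal X,\mathcal Y\rangle=\frac1n\sum_f\langle\bar X_f,\bar Y_f\rangle$. The tensors $\mathcal X*\mathcal Y$, $\mathcal X^T$ and $\mathcal X^\dagger$ have Fourier slices $\bar X_f\bar Y_f$, $\bar X_f^H$ and $\bar X_f^\dagger$. The tubal rank is $\max_f\operatorname{rank}\bar X_f$. Put $F=\{f:0<f<n/2\}$.

### B. T-CUR

Let $\mathcal L$ have tubal rank at most $r$, and let $|I_0|=|J_0|=r$. If all Fourier slices of $\mathcal L_{I_0J_0:}$ are invertible, then the matrix skeleton identity at each frequency gives
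$$\mathcal L=\mathcal L_{:J_0:}*(\mathcal L_{I_0J_0:})^\dagger*\mathcal L_{I_0::}.\tag{1}$$

### C. GAUSSIAN MODEL

We take
$$\mathcal L=\mathcal A*\mathcal S*\mathcal B^T,\tag{2}$$
where $\mathcal A\in\mathbb R^{n_1\times r\times n}$ and $\mathcal B\in\mathbb R^{n_2\times r\times n}$ have independent $N(0,1/n)$ entries. Their Fourier slices for $f\in F$ are independent standard complex Gaussian matrices. The tensor $\mathcal S\in\mathbb R^{r\times r\times n}$ is deterministic and unknown. The singular values of $\bar S_f$ lie in $[\lambda_f/\kappa,\lambda_f]$, where $\lambda_f=\lambda_{-f}>0$ and $\kappa\ge1$ are known. The scales $\lambda_f$ may decay rapidly with frequency. Define
$$N=n_1n_2n+\log(\lambda_{\max}/\lambda_{\min}),\qquad Q=\kappa r\log N.$$

### D. CORRUPTION MODEL

The sets $I,J$ are fixed. We observe $\mathcal X_{I::}$ and $\mathcal X_{:J:}$, where $\mathcal X=\mathcal L+\mathcal E+\mathcal Z$. Write $\mathcal R=\mathcal L_{I::}$ and $\mathcal C=\mathcal L_{:J:}$.

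We call $\mathcal E$ *$s$-sparse* if every lateral slice of $\mathcal E_{I::}$ and every horizontal slice of $\mathcal E_{:J:}$ has at most $s$ nonzero entries. The tensor $\mathcal Z$ is dense noise. Both may depend arbitrarily on $\mathcal L$.

### E. STANDARD FACTS

**(F1)** A real or complex standard Gaussian $p\times r$ matrix $W$ with $p\ge r$ satisfies
$$\mathbb P(\sigma_r(W)\le\epsilon)\le Cr^{3/2}\epsilon,\qquad \mathbb P(\|W\|>\sqrt{pr}+\nu)\le e^{-\nu^2/2}.$$
The first bound holds because $\sqrt r\,\sigma_r(W)$ is at least the smallest distance from a column to the span of the others.

**(F2)** Dudley's inequality [21, Thm. 8.1.6]. Suppose the increments of a process $\Xi$ on a metric space have subgaussian norm at most $K$ times the distance. Let $\mathsf N(\epsilon)$ be the covering numbers. With probability at least $1-2e^{-\nu^2}$,
$$\sup_{x,y}|\Xi_x-\Xi_y|\le CK\Big(\int_0^\infty\sqrt{\log \mathsf N(\epsilon)}\,d\epsilon+\nu\operatorname{diam}\Big).$$

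**(F3)** Semialgebraic dimension [22]. If a semialgebraic set projects onto a set of dimension $p$, with all fibers of dimension at most (at least) $q$, then its dimension is at most (at least) $p+q$. Projections do not increase dimension. A semialgebraic subset of $\mathbb R^p$ is null exactly when its dimension is below $p$.

## IV. PROPOSED ALGORITHM

We take $|I|=|J|=m$ and cut both subtensors into $m\times m\times n$ blocks. Every Fourier slice of a clean block is singular. We look for a sparse correction that restores this property.

For an invertible matrix $X$, the least-norm Newton correction for the equation $\det X=0$ is $X^{-H}/\|X^{-1}\|^2$. We damp it at a scale $\tau$ and add a term that acts on matrices of norm above $b$:
$$w(X)=\frac1{1+\tau^2\|X^{-1}\|^2},\qquad H(X)=\tau^2w(X)X^{-H},$$
$$P(X)=\Big(1-\frac b{\|X\|}\Big)_+X,\qquad G=H+P.$$
For singular $X$ we set $w(X)=0$ and $H(X)=0$. Also $P(0)=0$.

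With small absolute constants $c_0,c_1$, put
$$a_f=\frac{c_1\lambda_f}{\kappa m^9},\qquad \tau_f=\frac{c_0a_f}{m^{13}},\qquad b_f=12\lambda_fm^2\log N,$$
$$\gamma=\Big(\frac{\tau_f}{400\,m\,b_f}\Big)^2,\qquad k=\lceil ms(1+64^2\gamma^{-4})\rceil .$$
The number $\gamma$ does not depend on $f$, and $\gamma\ge Q^{-C}$. Let $G_f$ be $G$ with parameters $\tau_f,b_f$. For a block $\mathcal Y$, let $\mathcal G(\mathcal Y)$ be the real tensor whose Fourier slices are $G_f(\bar Y_f)$ for $f\in F\cup(-F)$, and zero otherwise. Let $\operatorname{Top}_k$ keep the $k$ entries of largest magnitude.

**Algorithm 1: Tensor Robust CUR With One Spare Slice**

**Input:** $\mathcal X_{I::}$, $\mathcal X_{:J:}$, $r$, $s$, $\kappa$, $(\lambda_f)$, iteration count $t$
**Output:** $\hat{\mathcal R}$, $\hat{\mathcal C}$, $\hat{\mathcal L}$

1. Cover each subtensor by $m\times m\times n$ blocks, using each of its entries at most twice.
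2. For each block $\mathcal Y$, set $\mathcal E^0=0$ and compute, for $0\le i<t$,
$$\mathcal E^{i+1}=\operatorname{Top}_k\Big(\mathcal E^i+\frac{\gamma}{16}\,\mathcal G(\mathcal Y-\mathcal E^i)\Big).$$
3. Assemble $\hat{\mathcal R}$ and $\hat{\mathcal C}$ from the blocks $\mathcal Y-\mathcal E^t$, using either value on overlaps.
4. For fixed $r$-element sets $I_0\subset I$ and $J_0\subset J$, set $\hat{\mathcal L}=\hat{\mathcal C}_{:J_0:}*(\hat{\mathcal R}_{I_0J_0:})^\dagger*\hat{\mathcal R}_{I_0::}$.

The cross has $m(n_1+n_2-m)n$ entries. This is less than $1+1/r$ times the number $r(n_1+n_2-r)n$ of degrees of freedom. One iteration over all blocks costs $O((n_1+n_2)rn(r+\log n))$ arithmetic operations.

### A. EXACT RECOVERY GUARANTEE

**Theorem 1:** *There is an absolute constant $C$ with the following property. Let $\mathcal L$ follow (2), let $|I|=|J|=r+1$, and let $1\le s\le n/Q^C$. With probability at least $1-N^{-5}$, simultaneously for all $s$-sparse $\mathcal E$, all $\mathcal Z$ and all $t$,*
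$$\|\hat{\mathcal R}-\mathcal R\|\le2(1-Q^{-C})^t\|\mathcal E_{I::}\|+Q^C\|\mathcal Z_{I::}\|,\tag{3}$$
*and the corresponding bound holds for $\hat{\mathcal C}$. On the same event, if $\mathcal Z=0$ and $0<\epsilon\le1$, then $\|\hat{\mathcal L}-\mathcal L\|\le\epsilon\lambda_{\min}$ whenever*
$$t\ge Q^C\log\Big(2+\frac{\|\mathcal E\|}{\epsilon\lambda_{\min}}\Big).$$

Lemmas 1–5 show that, at one frequency, $G(M+D)$ is positively correlated with $D$ on average over the clean slice $M$. This holds for errors $D$ of every size. Lemmas 6 and 7 make the correlation uniform over sparse errors.

In Lemmas 1–5, $M$ is a singular $m\times m$ complex matrix, $d=\|D\|$, and
$$\phi_M(D)=\langle H(M+D),D\rangle .$$
When $X=M+D$ is invertible, $\phi_M(D)=\tau^2w(X)\operatorname{Re}\operatorname{tr}(X^{-1}D)$.

**Lemma 1:** *The map $H$ is $3$-Lipschitz, $\|H(X)\|\le\tau/2$, and $G$ is $4$-Lipschitz. If $\|M\|\le b$, then $G(M)=0$ and $\langle P(M+D),D\rangle\ge(d-2b)_+^2$.*

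*Proof:* Let $y=\|X^{-1}\|$. Then $\|H(X)\|=y/(\tau^{-2}+y^2)\le\min(\tau/2,1/y)$, so $H$ is continuous at singular matrices. In a unit direction, the derivative of $X^{-1}$ has norm at most $y^2$. The derivative of $H$ therefore has norm at most
$$\frac{y^2}{\tau^{-2}+y^2}+\frac{2y^4}{(\tau^{-2}+y^2)^2}\le3.$$
A line segment either lies in the singular set or meets it at finitely many points. Hence $H$ is $3$-Lipschitz.

The map $P$ is the identity minus the projection onto a ball, so it is $1$-Lipschitz. Finally, for $X=M+D$ we have $\langle P(X),X-M\rangle\ge(\|X\|-b)_+^2$ and $\|X\|\ge d-b$. □

**Lemma 2:** *Let $z$ be uniform on the unit circle. Put $\bar w=\mathbb E_z\,w(M+zD)$, and let $w_*\ge\max_zw(M+zD)$. Then*
$$\mathbb E_z\,\phi_{M/z}(D)\ge\tau^2\Big(\bar w-\frac r2(w_*-\bar w)\Big).\tag{4}$$

*Proof:* Let $p(z)=\det(M+zD)$. If $p\equiv0$, both $\bar w$ and the left side vanish, and (4) holds. Otherwise, away from the zeros $\zeta$ of $p$,
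$$\phi_{M/z}(D)=\tau^2w(M+zD)\operatorname{Re}\frac{zp'(z)}{p(z)}=\tau^2w(M+zD)\sum_\zeta\operatorname{Re}\frac z{z-\zeta}.$$
Since $M$ is singular, one zero is $\zeta=0$. It contributes $\tau^2\bar w$ to the mean. At most $r$ zeros remain, counted with multiplicity.

For one of these, let $h(z)=\operatorname{Re}\frac z{z-\zeta}$. If $|\zeta|\le1$, then $h\ge1/2$ on the circle and the contribution is nonnegative. If $|\zeta|>1$, then $h\le1/2$, and $\mathbb Eh=0$ by the mean value property. In that case
$$\mathbb E[wh]=-\mathbb E[(w_*-w)h]\ge-\tfrac12(w_*-\bar w).$$
Summing over the zeros proves (4). □

**Lemma 3:** *Let $M=U\Sigma V^H$, where $U,V$ are independent Haar unitaries and $\Sigma$ is fixed, of rank $r$, with $\sigma_r(\Sigma)\ge a$. Fix $D\neq0$. With probability at least $1-1/(8m)$,*
$$\|(M+D)^{-1}\|\le\frac{Cm^6}{\min(a,d)}.$$

*Proof:* Let $u,v$ be unit left and right null vectors of $M$, and let $X=M+D$. If $u^HDv\ne0$, then $\det(M+zD)$ has nonzero derivative at $z=0$. Thus $\det(M/z+D)\ne0$ for some $|z|=1$. So $\det X$ is a nonzero real-analytic function on a connected product of unitary groups, and $X$ is almost surely invertible.

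Fix a unit vector $e$ and put $g=e^HMX^{-1}e$. For $|z|=1$, replacing $M$ by $M+(z-1)ee^HM$ preserves its law. By the Sherman–Morrison formula, this replaces $g$ by $zg/(1+(z-1)g)$. The new modulus is $|z-1+1/g|^{-1}$, or zero if $g=0$. It exceeds $\beta$ on at most a fraction $C/\beta$ of the circle. Hence $\mathbb P(|g|>\beta)\le C/\beta$.

By polarization, the entries of $MX^{-1}$ are controlled by at most $4m^2$ such quantities. Taking $\beta=Cm^3$ gives $\|MX^{-1}\|\le K:=Cm^4$ with probability at least $1-1/(16m)$. On this event,
$$\|DX^{-1}\|\le\sqrt m+K\le2K,\qquad\|X^{-1}-vv^HX^{-1}\|\le K/a.$$
It follows that $\|Dv\|\,\|v^HX^{-1}\|\le2K+dK/a$.

Let $v_0$ be a top right singular vector of $D$. Then $\|Dv\|\ge d|v_0^Hv|/\sqrt m$. Since $v$ is uniform, $\mathbb P(|v_0^Hv|\le\epsilon)\le m\epsilon^2$. Thus $\|Dv\|\ge d/(4m^{3/2})$ with probability at least $1-1/(16m)$. Combining the bounds proves the lemma. □

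**Lemma 4:** *Suppose $\sigma_r(M)\ge a$ and $d,\tau\le a/(4\sqrt m)$. Let $u,v$ be unit left and right null vectors of $M$. Then*
$$\phi_M(D)\ge\frac1{20}\min(\tau,|u^HDv|)^2-\frac{2\tau d^2}a.\tag{5}$$

*Proof:* In singular vector coordinates, write
$$M=\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix},\qquad D=\begin{pmatrix}D_{11}&D_{12}\\D_{21}&\delta\end{pmatrix},\qquad\delta=u^HDv.$$
Put $W=\Sigma+D_{11}$ and $\xi=\delta-D_{21}W^{-1}D_{12}$. Then $\|W^{-1}\|_{op}\le2/a$ and $|\xi-\delta|\le d^2/a$. If $\xi=0$, then $\phi_M(D)=0$ and $|\delta|\le d^2/a$, which gives (5).

Otherwise $X=M+D$ satisfies
$$X^{-1}=\begin{pmatrix}W^{-1}&0\\0&0\end{pmatrix}+\frac{pq^H}\xi,\qquad p=\begin{pmatrix}-W^{-1}D_{12}\\1\end{pmatrix},\quad q^H=\begin{pmatrix}-D_{21}W^{-1}&1\end{pmatrix}.$$
For $y=\|X^{-1}\|$ this gives $1/|\xi|\le y\le1/\tau+2/|\xi|$. Also $|\operatorname{tr}(W^{-1}D_{11})|\le1/2$, and
$$|q^HDp-\xi|=|D_{21}W^{-1}D_{11}W^{-1}D_{12}-D_{21}W^{-1}D_{12}|\le2d^2/a.$$
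Hence $\operatorname{Re}\operatorname{tr}(X^{-1}D)\ge\frac12-2d^2y/a$.

We have $\tau^2w(X)\,y\le\tau/2$ and $\tau^2w(X)\ge\min(\tau,|\xi|)^2/10$. Therefore
$$\phi_M(D)\ge\frac1{20}\min(\tau,|\xi|)^2-\frac{\tau d^2}a.$$
The function $x\mapsto\min(\tau,|x|)^2$ is $2\tau$-Lipschitz, so replacing $\xi$ by $\delta$ yields (5). □

**Lemma 5:** *Let $M$ be a random singular matrix whose law is invariant under left and right unitary multiplication. Suppose $\|M\|\le b$, $\mathbb P(\sigma_r(M)<a)\le1/(4000m^3)$, and $\tau=c_0a/m^{13}\le b$. With $\gamma=(\tau/(400mb))^2$, every fixed $D$ satisfies*
$$\mathbb E\langle G(M+D),D\rangle\ge4\gamma\|D\|^2.$$

*Proof:* Assume $D\ne0$ and put $\omega=\min(\tau^2,d^2)$. Condition on the singular values, so that $M$ has the law of $U\Sigma V^H$ with independent Haar unitaries. This law is invariant under $M\mapsto M/z$ for $|z|=1$. There are three cases.

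*Case 1: $\sigma_r(M)\ge a$ and $d\le\sqrt{\tau a}/60$.* The vectors $u,v$ are independent and uniform. So $\delta=u^HDv$ has $\mathbb E|\delta|^2=d^2/m^2$ and $\mathbb E|\delta|^4\le4d^4/m^4$. The Paley–Zygmund inequality gives $\mathbb P(|\delta|^2\ge d^2/(2m^2))\ge1/16$. For small $c_0$, Lemma 4 applies and gives
$$\mathbb E\phi_M(D)\ge\frac{\min(\tau^2,d^2/m^2)}{640}-\frac{2\tau d^2}a\ge\frac{\omega}{1280m^2}.$$

*Case 2: $\sigma_r(M)\ge a$ and $d>\sqrt{\tau a}/60$.* By Lemma 3, outside an event of probability $1/(8m)$,
$$1-w(M+D)\le\tau^2\|(M+D)^{-1}\|^2\le Cm^{12}\tau/a\le\frac1{8m}.$$
Thus $\mathbb E(1-w)\le1/(4m)$. Lemma 2 with $w_*=1$ gives $\mathbb E\phi_M(D)\ge3\tau^2/4$.

*Case 3: $\sigma_r(M)<a$.* The smallest singular value of $M+zD$ is at most $d$. We may therefore take $w_*=\omega/\tau^2$ in Lemma 2, which gives $\mathbb E\phi_M(D)\ge-m\omega/2$.

Averaging over the singular values and using Lemma 1, we obtain
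$$\mathbb E\langle G(M+D),D\rangle\ge\frac{\omega}{2000m^2}+(d-2b)_+^2.$$
If $d\le4b$, then $\omega\ge\tau^2d^2/(16b^2)$. If $d>4b$, the last term is at least $d^2/4$. The claim follows in both cases. □

**Lemma 6:** *Let $\psi_f$, $f\in F$, be independent random real functions on $\mathbb C^{m\times m}$ with $\psi_f(0)=0$ and*
$$|\psi_f(D)-\psi_f(D')|\le4(\|D\|+\|D'\|)\|D-D'\|.\tag{6}$$
*Fix $\rho>0$ and $1\le k\le n$. With probability at least $1-2e^{-\nu^2}$, every $\Delta\in\mathbb R^{m\times m\times n}$ with at most $k$ nonzero entries and $\|\Delta\|\le\rho$ satisfies*
$$\Big|\frac2n\sum_{f\in F}(\psi_f-\mathbb E\psi_f)(\bar\Delta_f)\Big|\le C\rho^2\sqrt{k/n}\,\big(\log^2(m^2n)+\nu\big).$$

*Proof:* Replacing $\psi_f(D)$ by $\psi_f(\rho D)/\rho^2$, we may take $\rho=1$. Put $\ell=\log(m^2n)$ and $\|\Delta\|_\circ=\max_f\|\bar\Delta_f\|$. On the index set, $\|\Delta\|_\circ\le\|\Delta\|_1\le\sqrt k$. By (6), Hoeffding's inequality and Parseval's identity, the increments have subgaussian norm at most $Cn^{-1/2}\|\Delta-\Delta'\|_\circ$.

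For $0<\epsilon\le1$, the covering numbers in this norm satisfy
$$\log\mathsf N(\epsilon\sqrt k)\le\min\{k(\ell+\log(3/\epsilon)),\ C\ell^2/\epsilon^2\}.$$
The first bound is the volume bound on each support. The second follows from Maurey's argument. Each $\Delta$ is the mean of a random tensor equal to zero or to $\pm\sqrt k$ times a coordinate tensor. By the bounded differences inequality and a union bound over $f$, some average of $q$ copies lies within $C\sqrt{k\ell/q}$ of $\Delta$. There are at most $(2m^2n+1)^q$ such averages, and we take $q=\lceil C\ell/\epsilon^2\rceil$.

Use the first bound for $\epsilon\le k^{-1/2}$ and the second elsewhere. The entropy integral is then at most $C\sqrt k\,\ell^2$. The diameter is at most $2\sqrt k$, and the process vanishes at zero. Now apply (F2). □

**Lemma 7:** *Let $\mathcal M$ be a fixed $m\times m\times n$ block of the tensor (2), conditioned on $\|\bar M_f\|\le b_f$ for all $f\in F$. Suppose $1\le k\le c\gamma^2n/\log^4N$. With probability at least $1-N^{-8}$, every $\Delta$ with at most $2k$ nonzero entries satisfies*
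$$\langle\mathcal G(\mathcal M+\Delta),\Delta\rangle\ge\gamma\|\Delta\|^2.\tag{7}$$

*Proof:* The conditioning preserves the independence and unitary invariance of the slices $\bar M_f$. By (F1), each conditioning event has probability at least $1-2N^{-10}$. Also by (F1), each Gaussian factor of $\bar M_f$ has $\sigma_r\ge cm^{-9/2}$ outside an event of probability $1/(16000m^3)$. Hence, for small $c_1$, Lemma 5 applies with $a=a_f$.

Put $\psi_f(D)=\langle G_f(\bar M_f+D),D\rangle$. The left side of (7) is $\frac2n\sum_{f\in F}\psi_f(\bar\Delta_f)$, and Lemma 1 gives (6). At most two frequencies lie outside $F\cup(-F)$, and $\|\bar\Delta_f\|^2\le2k\|\Delta\|^2$. Thus
$$\frac2n\sum_{f\in F}\|\bar\Delta_f\|^2\ge(1-4k/n)\|\Delta\|^2\ge\tfrac12\|\Delta\|^2.\tag{8}$$
By Lemma 5, the mean of the left side of (7) is at least $2\gamma\|\Delta\|^2$. Set $\rho_0=\min_f\tau_f/\sqrt n$ and $\rho_1=6\max_fb_f$.

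*Moderate errors: $\rho_0\le\|\Delta\|\le\rho_1$.* Since $b_f/\tau_f\le\gamma^{-1/2}\le n$, this range is covered by $O(N)$ shells $\rho/2\le\|\Delta\|\le\rho$. On each shell, Lemma 6 with $\nu=C\sqrt{\log N}$ bounds the deviation by $\gamma\rho^2/4\le\gamma\|\Delta\|^2$. This gives (7).

*Small errors: $\|\Delta\|\le\rho_0$.* Here $\|\bar\Delta_f\|\le\tau_f$ for every $f$. Let $u_f,v_f$ be the null vectors of $\bar M_f$. For $\|D\|\le\tau_f$, Lemmas 1 and 4 give $\psi_f(D)\ge q_f(D)$, where
$$q_f(D)=\begin{cases}\frac1{20}|u_f^HDv_f|^2-2\tau_f\|D\|^2/a_f,&\sigma_r(\bar M_f)\ge a_f,\\-3\|D\|^2,&\text{otherwise.}\end{cases}$$
These quadratic forms satisfy (6), and $\mathbb Eq_f(D)\ge\|D\|^2/(40m^2)\ge4\gamma\|D\|^2$. By homogeneity, one application of Lemma 6 to the $q_f$ covers the whole range.

*Large errors: $\|\Delta\|\ge\rho_1$.* Since $\|G_f(X)-X\|\le2b_f$,
$$\psi_f(D)\ge\|D\|^2-3b_f\|D\|\ge\tfrac12\|D\|^2-\tfrac92b_f^2.$$
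By (8), the left side of (7) is at least $\|\Delta\|^2/8$.

A union bound over the $O(N)$ applications of Lemma 6 completes the proof. □

*Proof of Theorem 1:* For large $C$, the bound on $s$ implies the hypothesis of Lemma 7. There are at most $n_1+n_2$ blocks. Outside an event of probability $N^{-9}+N^{-7}$, all of them satisfy the norm bounds and (7).

Fix a block $\mathcal Y=\mathcal M+\mathcal E+\mathcal Z$, with $\mathcal E,\mathcal Z$ now restricted to it. The support $\Omega$ of $\mathcal E$ has size at most $ms$. So $\Delta^i=\mathcal E-\mathcal E^i$ has at most $2k$ nonzero entries. The map $\mathcal G$ is $4$-Lipschitz and $\mathcal G(\mathcal M)=0$. By (7),
$$\Big\|\Delta^i-\frac\gamma{16}\mathcal G(\mathcal M+\Delta^i)\Big\|^2\le\Big(1-\frac{\gamma^2}{16}\Big)\|\Delta^i\|^2.$$
The tensor $\mathcal W$ passed to $\operatorname{Top}_k$ therefore satisfies
$$\|\mathcal W-\mathcal E\|\le(1-\gamma^2/32)\|\Delta^i\|+\tfrac\gamma4\|\mathcal Z\|.$$

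Let $\Omega'$ be the set of retained positions. Then $\operatorname{Top}_k\mathcal W-\mathcal E=(\mathcal W-\mathcal E)_{\Omega\cup\Omega'}-\mathcal W_{\Omega\setminus\Omega'}$, and
$$\|\mathcal W_{\Omega\setminus\Omega'}\|^2\le\frac{ms}{k-ms}\|\mathcal W_{\Omega'\setminus\Omega}\|^2\le\frac{\gamma^4}{64^2}\|\mathcal W-\mathcal E\|^2.$$
Hence $\|\Delta^{i+1}\|\le(1-\gamma^2/64)\|\Delta^i\|+\frac\gamma2\|\mathcal Z\|$. Iterating gives
$$\|\mathcal Y-\mathcal E^t-\mathcal M\|\le(1-\gamma^2/64)^t\|\mathcal E\|+33\gamma^{-1}\|\mathcal Z\|.$$
Summing squares over the blocks proves (3), and likewise the bound for $\hat{\mathcal C}$.

Finally, by (F1), the following holds for all $f$ outside an event of probability $N^{-7}$. The $f$-th Fourier slice of $\mathcal L_{I_0J_0:}$ has smallest singular value at least $\lambda_f/(\kappa N^C)$, and $\|\bar R_f\|,\|\bar C_f\|\le\lambda_fN^C$. The map in Step 4 is then $(\kappa N)^C$-Lipschitz within distance $\lambda_{\min}(\kappa N)^{-C}$ of the clean cross. By (1), it sends the clean cross to $\mathcal L$. Since $\log(\kappa N)\le2Q$, the last assertion follows after enlarging $C$. □

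Taking $n_1=r+1$ shows that TRPCA is tractable in this model at tubal rank $\min(n_1,n_2)-1$. Also, corrupting $q$ entire frontal slices gives an $mq$-sparse error. Theorem 1 therefore allows an unknown set of $n/Q^{C+1}$ frontal slices to be destroyed.

## V. RESULTS

We now determine what any method can achieve with the same cross. The results in this section are proved, and we report no experiments.

### A. IDENTIFIABILITY THRESHOLD

Call $\mathcal E$ *admissible* if it is $\lfloor n/2\rfloor$-sparse, $\mathcal E_{I::}$ has fewer than $(n_2-r)n/2$ nonzero entries, and $\mathcal E_{:J:}$ has fewer than $(n_1-r)n/2$. In particular, every $s$-sparse tensor is admissible when
$$s<\Big(1-\frac r{\min(n_1,n_2)}\Big)\frac n2.$$

**Theorem 2:**

*(a) Let $\mathcal L$ follow (2) and let $|I|=|J|=r+1$. Almost surely, the following holds. If $\mathcal L'$ has tubal rank at most $r$, $\mathcal E$ and $\mathcal E'$ are admissible, and $\mathcal L+\mathcal E$ and $\mathcal L'+\mathcal E'$ have the same cross, then $\mathcal L'=\mathcal L$.*

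*(b) Let $\mathcal L$ be any tensor of tubal rank $r$, and let $|J|<n_2$. Uniqueness under $s$-sparse errors fails if $|I|=r+1$ and $s>n/2$. It also fails if $|I|\le r$ and $s\ge1$.*

Below, $\bar A_f\in\mathbb C^{m\times r}$ denotes a Fourier slice of $\mathcal A_{I::}$. A frequency set is *symmetric* if it is closed under negation.

**Lemma 8:** *For $\Omega\subset I\times\mathbb Z_n$ and symmetric $\Gamma\subset\mathbb Z_n$, let $V(\Omega,\Gamma)$ be the space of real $m\times n$ arrays $x$ supported in $\Omega$ with $\bar x_f\in\operatorname{range}\bar A_f$ for all $f\notin\Gamma$. Almost surely, whenever $|\Omega|\le n$,*
$$\dim V(\Omega,\Gamma)\le|\Omega||\Gamma|/n.$$

*Proof:* Fix a symmetric set $\Lambda$. The arrays supported in $\Omega$ with Fourier support in $\Lambda$ form the intersection of the ranges of two orthogonal projections. Its dimension is at most the trace of their product, which is $|\Omega||\Lambda|/n$.

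Suppose $x$ has Fourier support exactly $\Lambda$. Then $x\in V(\Omega,\Gamma)$ imposes the nontrivial equation $\det[\bar A_f\ \bar x_f]=0$ for each $f\in\Lambda\setminus\Gamma$. This has real codimension one for a self-conjugate frequency and two for a conjugate pair. Different conjugacy classes involve separate coordinates of $\mathcal A_{I::}$. The set of such pairs $(\mathcal A_{I::},x)$ thus has dimension at most
$$mrn-|\Lambda\setminus\Gamma|+\frac{|\Omega||\Lambda|}n\le mrn+\frac{|\Omega||\Gamma|}n.$$
Take the union over $\Lambda$. By (F3), the set of $\mathcal A_{I::}$ whose fiber has dimension above $|\Omega||\Gamma|/n$ is null. There are finitely many pairs $(\Omega,\Gamma)$. □

*Proof of Theorem 2:* (a) Write $\mathcal R=\mathcal A_{I::}*\mathcal Y$, where $\mathcal Y=\mathcal S*\mathcal B^T$ has a density and is independent of $\mathcal A$. Fix $\mathcal A$ such that Lemma 8 holds and every $\bar A_f$ has rank $r$.

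Put $\Delta=(\mathcal L'-\mathcal L)_{I::}$. Its lateral slices $\Delta_j$ have supports $\Omega_j$ with $|\Omega_j|\le n$ and $\sum_j|\Omega_j|<(n_2-r)n$. Let $\Gamma$ be the set of frequencies at which the range of $\bar R_f+\bar\Delta_f$ is not contained in that of $\bar A_f$. Then $\Delta_j\in V(\Omega_j,\Gamma)$. If $\Gamma$ is empty, Lemma 8 gives $\Delta=0$.

Suppose $\Gamma$ is nonempty. For each $f\in\Gamma$, the columns of $\bar R_f+\bar\Delta_f$ lie in a hyperplane $\Pi_f\ne\operatorname{range}\bar A_f$. We choose these hyperplanes with conjugate symmetry. The choices of $(\Pi_f)$ and $(\Delta_j)$ form a semialgebraic family of dimension at most
$$r|\Gamma|+\frac{|\Gamma|}n\sum_j|\Omega_j|<n_2|\Gamma|.$$
For each choice, requiring the columns of $\bar A_f\bar Y_f+\bar\Delta_f$ to lie in $\Pi_f$ imposes one nontrivial affine equation on each column of $\bar Y_f$. Together these equations have real codimension $n_2|\Gamma|$. By (F3), the tensors $\mathcal Y$ that admit some choice form a null set. There are finitely many $\Gamma$ and $(\Omega_j)$, so almost surely $\Delta=0$.

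The transposed argument gives $\mathcal L'_{:J:}=\mathcal C$. Then (1) gives $\mathcal L'=\mathcal L$.

(b) Write $\mathcal L=\mathcal W*\mathcal Y$, where each $\bar W_f$ has $r$ orthonormal columns. Add $\mathcal W*z$, with $z\in\mathbb R^{r\times1\times n}$, to a lateral slice outside $J$. The tubal rank stays at most $r$, and only $|I|n$ stored entries can change. Some $z\ne0$ leaves $\min(rn-1,|I|n)$ of them unchanged.

The new tensor differs from $\mathcal L$. The crosses differ in at most $n+1$ entries if $|I|=r+1$, and in at most one entry if $|I|\le r$. Divide these entries between $\mathcal E$ and $\mathcal E'$. □

Incoherence cannot replace the randomness in Theorems 1 and 2(a). Suppose the columns of all frontal slices lie in the range of one matrix $W\in\mathbb R^{n_1\times r}$ of rank $r$. Such a tensor can be highly incoherent and well conditioned. Add $Wz$ to one column, outside $J$, of one frontal slice. An arbitrarily small $z\ne0$ can be chosen to change at most two entries of a cross of width $r+1$. One error then defeats recovery.

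### B. LIMIT OF STABLE RECOVERY

**Theorem 3:** *Let $\mathcal L$ follow (2), with $|I|=|J|=r+1<n_2$. Let $n$ exceed an absolute constant, and let $n/\log n\le s<n/2$. Suppose a measurable decoder maps the observed cross to $\hat{\mathcal R}$. Suppose that, with probability at least $3/4$ over $\mathcal L$, it satisfies $\|\hat{\mathcal R}-\mathcal R\|\le K\|\mathcal Z\|$ for all $s$-sparse $\mathcal E$ and all $\mathcal Z$. Then*
$$K\ge\frac c{\sqrt{\log n}}\exp\Big(\frac14\sqrt{\frac{s\log n}n}\Big).$$
*In particular, $K\le(\log n)^{O(1)}$ forces $s=O(n(\log\log n)^2/\log n)$.*

*Proof:* Put $\ell=\sqrt{(s/n)\log n}\ge1$ and $p=\lfloor\log n/(12\ell)\rfloor$. For large $n$, we have $p\ge1$ and $p\ge\log n/(24\ell)$.

For $f\in F$, let $h_f$ be a unit normal to $\operatorname{range}\bar A_f$. These vectors are independent and uniform up to phase, so $\mathbb P(|h_f(1)|\le e^{-\ell})\ge e^{-2\ell}$. The event holds throughout a given window of $2p+1$ consecutive frequencies with probability at least $e^{-6p\ell}\ge n^{-1/2}$. The set $F$ contains at least $cn/\log n$ disjoint windows. With probability at least $0.9$, one of them has this property. Let $f_0$ be its center.

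Let $\theta_0=2\pi s/n$, let $T_{2p}$ be the Chebyshev polynomial, and define
$$g(\theta)=T_{2p}\Big(\frac{\cos(\theta/2)}{\cos(\theta_0/2)}\Big).$$
This is a trigonometric polynomial of degree $p$, with $|g|\le1$ for $\theta_0\le|\theta|\le\pi$. Since $\sec x\ge\cosh x$ on $[0,\pi/2)$, we have $g(0)\ge\cosh(p\theta_0)\ge e^{\ell/4}/2$.

Let $x\in\mathbb R^{m\times n}$ have first tube $g(2\pi i/n)\cos(2\pi f_0i/n)$, for $-n/2<i\le n/2$, and all other tubes zero. Its Fourier support lies in the window and its reflection. By Cauchy–Schwarz, $\|x\|\ge g(0)\sqrt{n/(4p+2)}$. The entries with $|i|\ge s$ have total norm at most $\sqrt n$.

Let $y=\mathcal A_{I::}*z$ be the orthogonal projection of $x$ onto the range of $\mathcal A_{I::}$. The choice of window gives $\|x-y\|\le e^{-\ell}\|x\|$. Splitting the $2s-1$ central entries of $x$ into two groups, we obtain
$$y=e-e'+v,\qquad y\ne0,\qquad\|v\|\le C\sqrt{\log n}\;e^{-\ell/4}\|y\|,\tag{9}$$
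where the arrays $e,e'$ have at most $s$ nonzero entries each.

Fix $j\notin J$. Form $\mathcal L'$ by adding $\delta\,\mathcal A*z$ to lateral slice $j$ of $\mathcal L$, with $z=0$ if no window exists. Given $\mathcal A$, this translates the nondegenerate Gaussian tensor $\mathcal S*\mathcal B^T$. For small $\delta=\delta(\mathcal A)>0$, the laws of $\mathcal L'$ and $\mathcal L$ are within $0.1$ in total variation. So with positive probability a window exists and the decoder's guarantee holds for both tensors.

Place $e,e',v$ in lateral slice $j$ of the cross. By (9), $\mathcal L'+\delta e'$ and $\mathcal L+\delta e+\delta v$ have the same cross. The guarantee for $\mathcal L'$ forces the output to be $\mathcal L'_{I::}$. The guarantee for $\mathcal L$ then gives $\|y\|\le K\|v\|$, and (9) completes the proof. □

When $r$ and $\kappa$ are polylogarithmic in $n$ and $N\le n^{O(1)}$, the noise amplification in Theorem 1 is polylogarithmic. In that regime, its error tolerance is optimal up to the power of the logarithm.

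**TABLE 1.** Guarantees for recovery from a corrupted cross.

| Result | Slices per direction | Low-rank part | Outliers |
|---|---|---|---|
| Matrix robust CUR [5] | Order $\max(\mu r,1/\alpha)\log n_1$ | Incoherent | Small fraction $\alpha$ per row and column |
| TRPCA [2] on each subtensor | At least order $r\log^2n$ | Incoherent | Constant fraction, random support |
| Theorem 1 (efficient, stable) | $r+1$ | Gaussian | $n/Q^C$ per slice, adversarial |
| Theorem 2 (identifiability) | $r+1$ | Gaussian | Nearly $n/2$ per slice for $n_1,n_2\gg r$, adversarial |

The earlier guarantees cover deterministic low-rank parts and larger outlier fractions than Theorem 1. Ours attain the smallest possible width.

## VI. CONCLUSION

For Gaussian tensors with long tubes, one spare slice in each direction is necessary and sufficient for robust CUR recovery. The cross determines the tensor despite nearly $n/2$ errors per slice when $n_1,n_2\gg r$. Stable recovery must lose a logarithmic factor, and a determinant-based iteration achieves it with a loss polynomial in $r$, $\kappa$ and $\log N$.

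Theorem 1 is an asymptotic result. For fixed $r$ and $\kappa$, its proof tolerates order $n/\log^{16}N$ errors per slice, but the unoptimized power of $r$ is about 300. We make no claim about performance on real hyperspectral data. Reducing the exponents and estimating the scales $\lambda_f$ from corrupted data remain open.
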